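\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem*{bench}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{aux}{Proposition}[section]
\newenvironment{asm}[2]{\par\medskip\noindent\textbf{A.#1 (#2).}\ \itshape}{\par\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\DeclareMathOperator{\tr}{tr}

\title{\large\textsc{Empirical Risk Minimization for Linear Regression with Strongly Mixing Data and Proportionally Many Predictors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves oracle inequalities for least squares with $\alpha$-mixing, heavy-tailed and heterogeneously distributed data. They hold whenever the number of predictors $p$ is at most a constant fraction of the sample size $T$. The excess risk has the optimal order $p/T$, and no logarithm enters the rate or the restriction on $p$. If the mixing coefficients decay rapidly, a small-ball condition on the predictors suffices. If linear combinations of the predictors have $r>2$ moments, polynomial decay with any exponent above $r/(r-2)$ suffices, and this exponent cannot be lowered. The main tool is a barrier argument for the smallest sample eigenvalue that needs no coupling.
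\end{abstract}

\section{Introduction}

Let $\mathcal D=\{(Y_t,X_t')'\}_{t=1}^T$ be a time series in which $Y_t$ is a scalar target and $X_t$ is a vector of $p$ predictors. We forecast $Y_t$ by a linear rule $X_t'\theta$ and assume no model linking the two. The average risk and the empirical risk of a rule are
\[
R(\theta)=\frac1T\sum_{t=1}^T\E(Y_t-X_t'\theta)^2,\qquad
R_T(\theta)=\frac1T\sum_{t=1}^T(Y_t-X_t'\theta)^2 .
\]
The empirical risk minimizer (ERM), or least squares estimator, is any minimizer $\hat\theta$ of $R_T$. We judge it by $R(\hat\theta)$, its risk on an independent copy of $\mathcal D$. An oracle inequality bounds $R(\hat\theta)-\min_\theta R(\theta)$ with high probability. For i.i.d.\ data the best order is $p/T$ (Tsybakov, 2003), and the ERM attains it once $T$ exceeds a constant multiple of $p$ (Lecu\'e and Mendelson, 2016).

Brownlees and Gu\dh mundsson (2025), henceforth BG, extend this theory to $\alpha$-mixing data. With mixing coefficients $\alpha(l)\le\exp(-Kl^{\varrho})$ and $r_m>2$ moments, they obtain the order $p\log(T)/T$ provided that
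\begin{equation}\label{eq:BG}
p\asymp T^{r_p},\qquad r_p<\min\Big\{\frac{\varrho}{\varrho+1},\frac{r_m-2}{2}\Big\}.
\end{equation}
In \eqref{eq:BG}, dependence and heavy tails each lower the admissible number of predictors by a power of $T$. For instance, ordinary geometric mixing allows only $r_p<1/2$.

The main contribution of this paper is to show that this trade-off is not needed. Theorem \ref{thm:1} gives the order $p/T$ for all $p\le cT$ under assumptions weaker than those of BG. Theorem \ref{thm:2} does the same for $\alpha(l)=O(l^{-a})$ with $a>r_m/(r_m-2)$, when the small-ball condition is replaced by a moment condition. This is the mixing condition of the classical fixed-dimensional theory (White, 2001). For smaller $a$ the order $p/T$ fails even when $p=1$.

Two remarks help to place these results. First, the sharpest earlier bound that we know for misspecified linear regression with dependent data is that of Ziemann, Tu, Pappas and Matni (2023). It has the optimal order, but it requires $\beta$-mixing and fourth moments. It also requires $T\gtrsim p\log p$ under geometric mixing, and $T\gtrsim p^{1+1/a}$ under polynomial mixing with exponent $a$.

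Second, the distinction between $\alpha$- and $\beta$-mixing matters in large dimension (see Han and Wu, 2019). If $X_t$ stacks $p$ independent stationary Gaussian autoregressions of order one with coefficient $\phi\ne0$, then $\alpha(l)\le|\phi|^l$ for every $p$, whereas $\beta(l)\to1$ as $p\to\infty$ for every fixed $l$. Proofs under $\beta$-mixing couple blocks of data with independent copies, and $\alpha$-mixing admits no dimension-free coupling (Dehling, 1983). The alternative used by BG is a union bound over exponentially many directions, which produces the first restriction in \eqref{eq:BG}. We use neither device.

The paper draws on several strands of the literature. The first is the lower tail of sample covariance matrices of independent vectors, studied by Koltchinskii and Mendelson (2015), Oliveira (2016) and Mourtada (2022). The second is regression with $\beta$-mixing data, which also includes Chen and Christensen (2015), Roy, Balasubramanian and Erdogdu (2021), Ziemann, Tu, Pappas and Matni (2024) and Brownlees, Gu\dh mundsson and Wang (2026). The third is concentration under mixing, where the inequalities of Banna, Merlev\`ede and Youssef (2016) and Dedecker, Kroll, Merlev\`ede and Wendler (2026) carry logarithmic factors that exclude $p\asymp T$. The fourth, and the closest in technique, is the barrier method of Batson, Spielman and Srivastava (2012), which Srivastava and Vershynin (2013) and Yaskov (2014) apply to independent samples. We borrow higher-power potentials and batch updates from Allen-Zhu, Liao and Orecchia (2015) and Lee and Sun (2015). What we add is a way to run the barrier argument under $\alpha$-mixing.

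Section \ref{sec:asm} sets out notation and assumptions. Sections \ref{sec:rapid} and \ref{sec:poly} treat rapid and polynomial mixing. Section \ref{sec:add} discusses sharpness, and Section \ref{sec:end} concludes. The proofs are collected in the Appendix.

\section{Notation, Preliminaries and Assumptions}\label{sec:asm}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\preceq$ for the positive semidefinite order. For a random vector, $\|\xi\|_{L_r}$ is the $L_r$ norm of $\|\xi\|$. For a random matrix it is the $L_r$ norm of $\|\xi\|_F$.

All variables are square integrable. Let $\Sigma_t=\E X_tX_t'$ and $\Sigma=T^{-1}\sum_t\Sigma_t$. We take $\Sigma$ to be invertible. Otherwise one uses coordinates on its range, which contains every $X_t$ almost surely, and reads $p$ as its rank. Let $\theta^*$ minimize $R$, and define
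\[
Z_t=\Sigma^{-1/2}X_t,\qquad \Gamma_t=\E Z_tZ_t',\qquad \hat\Gamma=\frac1T\sum_{t=1}^TZ_tZ_t',
\]
\[
U_t=(Y_t-X_t'\theta^*)Z_t,\qquad S=\frac1{\sqrt T}\sum_{t=1}^TU_t,\qquad \Omega=\operatorname{Var}(S).
\]
Note that $\sum_t\Gamma_t=TI$. The following standard lemma splits the problem in two.

\begin{lemma}\label{lem:basic}
We have $\E S=0$. Whenever $\hat\Gamma$ is invertible,
\[
R(\hat\theta)-R(\theta^*)\le\frac{\|S\|^2}{T\,\lambda_{\min}(\hat\Gamma)^2}.
\]
\end{lemma}

The law of the data may change with $T$ and $p$, but the constants in the assumptions below may not.

\begin{asm}{1}{Moments}
There are $K_m>0$ and $r_m>2$ such that $\|U_t\|_{L_{r_m}}\le K_m\sqrt p$ for all $t$.
\end{asm}

By Minkowski's inequality, A.1 follows from the coordinatewise moment bound and the lower eigenvalue bound of BG.

\begin{asm}{2}{Dependence}
For $l\ge1$ let $\alpha(l)$ be the supremum of $|\PP(A\cap B)-\PP(A)\PP(B)|$ over all $t$, all events $A$ determined by the observations up to date $t$, and all events $B$ determined by those from date $t+l$ on. There are $K_\alpha>0$ and $r_\alpha>3$ such that $\alpha(l)\le K_\alpha\exp(-(\log l)^{r_\alpha})$.
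\end{asm}

This covers the rate $\exp(-Kl^\varrho)$ for every $\varrho>0$. We put $\alpha(0)=1$.

\begin{asm}{3}{Heterogeneity}
There is $K_\Sigma\ge1$ such that $\Sigma_t\preceq K_\Sigma\Sigma$ for all $t$.
\end{asm}

For identically distributed observations $K_\Sigma=1$. If the eigenvalues of every $\Sigma_t$ lie in $[\underline\lambda,\overline\lambda]$, as in BG, one may take $K_\Sigma=\overline\lambda/\underline\lambda$. A.3 also allows singular $\Sigma_t$, as with seasonal or break dummies.

\begin{asm}{4}{Small-ball}
There are $\kappa_1,\kappa_2>0$ such that $\PP(|v'X_t|\ge\kappa_1\|v'X_t\|_{L_2})\ge\kappa_2$ for all $t$ and all $v\in\mathbb R^p$.
\end{asm}

This is the condition of Lecu\'e and Mendelson (2016) and BG. Put $\kappa=\kappa_1^2\kappa_2\le1$. We use A.4 only through its consequence
\begin{equation}\label{eq:sb}
\E\min\{(v'Z_t)^2,\ \kappa_1^2v'\Gamma_tv\}\ \ge\ \kappa\,v'\Gamma_tv\qquad\text{for all $t$ and $v$}.
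\end{equation}
BG further assume that the law of the standardized predictors is dominated by a spherical density. We need no such condition, so the predictors may be discrete.

\section{Rapidly Mixing Observations}\label{sec:rapid}

Our bounds are stated in terms of
\[
\cB_T(\delta)=\frac1T\Big(\sqrt{\tr\Omega}+\sqrt{2\|\Omega\|\log(2/\delta)}\Big)^2,
\]
which is the usual deviation bound for $\|S\|^2/T$ when $S$ is Gaussian. Inequality \eqref{eq:var} in the Appendix shows that $\|\Omega\|\le\tr\Omega\le Cp$ under A.1 and A.2. If $\|v'U_t\|_{L_{r_m}}$ is bounded over dates and unit vectors $v$, it also gives $\|\Omega\|\le C$. In that case $\cB_T(\delta)\le C(p+\log(1/\delta))/T$.

\begin{thm}\label{thm:1}
Suppose A.1--A.4 hold. Fix $\eps\in(0,1)$ and $0<\nu<r_m/2-1$. There are $c>0$ and $T_0$, depending only on $\eps$, $\nu$ and the constants in the assumptions, such that for all $T\ge T_0$, $p\le cT$ and $\delta\in[T^{-\nu},1)$,
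\[
R(\hat\theta)\le R(\theta^*)+\frac{1+\eps}{\kappa^2}\,\cB_T(\delta)+\eps\,\frac pT
\]
with probability at least $1-\delta$.
\end{thm}

The theorem holds for any pair $(\kappa_1,\kappa)$ that satisfies \eqref{eq:sb}. If $\|v'X_t\|_{L_q}\le K\|v'X_t\|_{L_2}$ for all $t$ and $v$ and some $q>2$, then a large $\kappa_1$ makes $\kappa$ as close to one as desired.

The natural benchmark is Theorem 1 of BG. In it, $K_{\sigma^2}$ is a constant that bounds the diagonal of $\Sigma^{1/2}\Omega\Sigma^{1/2}$, so that $\tr\Omega\le K_{\sigma^2}p/\underline\lambda$.

\begin{bench}[BG]
Under the moment, mixing, eigenvalue, density and small-ball conditions of BG described above, and under \eqref{eq:BG}, for all large $T$,
\[
R(\hat\theta)\le R(\theta^*)+\frac{K_{\sigma^2}}{\underline\lambda}\Big(\frac{\overline\lambda}{\underline\lambda}\Big)^3\Big(\frac{48}{\kappa}\Big)^2\frac{p\log T}{T}
\]
with probability $1-O(1/\log T)$.
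\end{bench}

Theorem \ref{thm:1} implies this result and replaces \eqref{eq:BG} by $p\le cT$. At a fixed confidence level it removes the factor $\log T$. If that factor is kept, the failure probability falls from $O(1/\log T)$ to $T^{-\nu}$. The condition number no longer multiplies the bound.

We now outline the proof. By Lemma \ref{lem:basic}, it suffices to establish the next two propositions.

\begin{prop}\label{prop:design}
Suppose A.2--A.4 hold. For every $\eps\in(0,1)$ and $m>0$ there are $c>0$ and $T_0$ such that, for $T\ge T_0$ and $p\le cT$,
\[
\PP\big(\lambda_{\min}(\hat\Gamma)\ge(1-\eps)\kappa\big)\ge1-T^{-m}.
\]
\end{prop}

\begin{prop}\label{prop:score}
Suppose A.1 and A.2 hold. For every $\eps\in(0,1)$ and $0<\nu<r_m/2-1$ there is $T_0$ such that, for $T\ge T_0$, all $p$ and all $\delta\in[T^{-\nu},1)$,
\begin{equation}\label{eq:score}
\PP\Big(\|S\|\le(1+\eps)\sqrt{T\cB_T(\delta)}+\eps\sqrt p\Big)\ge1-\tfrac34\delta .
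\end{equation}
\end{prop}

Proposition \ref{prop:design} is the main step. We cut the sample into blocks of length about $\sqrt T$, and first treat alternate blocks as independent. We add them one at a time to a matrix $A$, subtracting a share of their mean, in such a way that $\tr A^{-2}$ never increases. Mixing within a block makes its observations nearly orthogonal once a small fraction is discarded. A block therefore counts in proportion to its length, and no sample size is lost to blocking. To return to the true data, we detect a small eigenvalue by a polynomial of degree $O(\log^2T)$. Under A.2 its expected trace is almost the same for dependent and independent blocks. Proposition \ref{prop:score} uses a similar comparison, applied to a Fuk--Nagaev inequality.

\section{Polynomially Mixing Observations}\label{sec:poly}

Much slower mixing is allowed if linear combinations of the predictors have more than two moments.

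\begin{asm}{2*}{Dependence}
There are $K_\alpha>0$ and $a>r_m/(r_m-2)$ such that $\alpha(l)\le K_\alpha l^{-a}$ for all $l\ge1$.
\end{asm}

\begin{asm}{4*}{Norm Equivalence}
There is $K_Z\ge1$ such that $\|v'X_t\|_{L_{r_m}}^2\le K_Z\,v'\Sigma v$ for all $t$ and all $v\in\mathbb R^p$.
\end{asm}

A.4* implies A.3. The bounds on $\Omega$ given in Section \ref{sec:rapid} remain valid under A.2*. Since $r_m$ may be close to two, the entries of $\hat\Gamma$ need not have a variance.

\begin{thm}\label{thm:2}
Suppose A.1, A.2* and A.4* hold, and fix $\eps\in(0,1)$. There are $c,\nu>0$ and $T_0$, depending only on $\eps$ and the constants in the assumptions, such that for all $T\ge T_0$, $p\le cT$ and $\delta\in[T^{-\nu},1)$,
\[
R(\hat\theta)\le R(\theta^*)+(1+\eps)\,\cB_T(\delta)+\eps\,\frac pT
\]
with probability at least $1-\delta$.
\end{thm}

Ziemann, Tu, Pappas and Matni (2023, Theorem 3.1) bound the excess risk by a constant multiple of a blockwise version of $\cB_T(\delta)$. They need a block length $\ell$ with $T/\ell\gtrsim p$ and $(T/\ell)\beta(\ell)\lesssim\delta$. For $\beta(l)\asymp l^{-a}$ this means $T\gtrsim p(p/\delta)^{1/a}$. Theorem \ref{thm:2} asks for $T\gtrsim p+\delta^{-1/\nu}$, under $\alpha$-mixing and without fourth moments. Its leading constant also approaches one, which those authors note they could not reach. Their result does cover slower $\beta$-mixing rates, and its dependence on $\delta$ can be better than ours, because our $\nu$ may be small.

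\begin{prop}\label{prop:poly}
Suppose A.2* holds and fix $\eps\in(0,1)$. There are $c,\nu>0$ and $T_0$ such that the following hold for $T\ge T_0$.

\noindent(i) Under A.4*, if $p\le cT$, then $\PP(\lambda_{\min}(\hat\Gamma)\ge1-\eps)\ge1-T^{-\nu}/4$.

\noindent(ii) Under A.1, inequality \eqref{eq:score} holds for all $p$ and all $\delta\in[T^{-\nu},1)$.
\end{prop}

Polynomials of growing degree are not available under A.2*. For part (i) we therefore run the barrier argument on the dependent data directly. We arrange that the success of each step is decided by a quadratic form in the new block, so that one covariance inequality separates it from the past. This works only if the coefficients of the form are small. To make them small we follow several matrices at once, each with fewer exceptional eigenvalues than the one before.

\section{Additional Results}\label{sec:add}

\paragraph{Number of Predictors and Leading Constant.}
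For $p>T$ the set of empirical risk minimizers is unbounded, so the range $p\le cT$ is optimal up to the value of $c$. Now take i.i.d.\ centered Gaussian predictors and independent $N(0,\sigma^2)$ errors. Then $\Omega=\sigma^2I$, and it is classical that the excess risk is distributed as $\sigma^2\chi^2_p/\chi^2_{T-p+1}$, with independent numerator and denominator. Hence the leading constant in Theorem \ref{thm:2} cannot be less than one, and $c$ must tend to zero with $\eps$.

\paragraph{Mixing Rate and Confidence Level.}
Apart from the boundary cases, the exponent in A.2* is necessary for the order $p/T$, and the range of $\nu$ in Theorem \ref{thm:1} cannot be enlarged. The examples are of a familiar type; compare Doukhan, Massart and Rio (1994).

\begin{prop}\label{prop:sharp}
Fix $r_m>2$. In each case below there are $\omega>0$ and samples of arbitrarily large size $T$, with $p=1$, $X_t=1$ and $\|U_t\|_{L_{r_m}}=1$, that have the stated properties.

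\noindent(i) If $0<a<r_m/(r_m-2)$: $\alpha(l)\le l^{-a}$ for all $l\ge1$, and $R(\hat\theta)-R(\theta^*)\ge T^{\omega-1}$ with probability at least $1/e$.

\noindent(ii) If $\nu>r_m/2-1$: the data are i.i.d., $\Omega\le1$, and $R(\hat\theta)-R(\theta^*)\ge T^{\omega-1}$ with probability greater than $T^{-\nu}$.
\end{prop}

\section{Conclusion}\label{sec:end}

Under strong mixing and heavy tails, least squares attains the optimal order $p/T$ with as many predictors, up to a constant, as it can handle for independent data. We have not optimized $c$, $T_0$, or the exponent $\nu$ in Theorem \ref{thm:2}. We leave open whether A.3 and the small-ball condition can replace A.4* under polynomial mixing.

\appendix

\section{Proofs}

Throughout, $C$ denotes a constant that may change from line to line. It may depend on $\eps,\nu,m$ and the constants in the assumptions, but not on $T$, $p$, $\delta$ or $c\le1$. Facts (F1)--(F5) are stated in Appendix \ref{app:aux}.

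For an integer $L\le T/2$, cut $\{1,\dots,T\}$ into consecutive blocks of length $L$, the last possibly shorter. An \emph{$L$-family} is the set of odd-numbered blocks or the set of even-numbered blocks. It has $N\le T/L$ members $\cI_1,\dots,\cI_N$, at distance at least $L$ from one another. For a function of several blocks, a tilde denotes the version in which the blocks are independent and each keeps its law.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
The first order condition for $\theta^*$ is $\E S=0$. It gives $R(\theta)-R(\theta^*)=\|\Sigma^{1/2}(\theta-\theta^*)\|^2$. The normal equations read $\hat\Gamma\Sigma^{1/2}(\hat\theta-\theta^*)=T^{-1/2}S$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Apply Propositions \ref{prop:design} and \ref{prop:score} with $\eps'\in(0,1)$ in place of $\eps$ and with $m=\nu+1$. For $T\ge4$ both events hold with probability at least $1-\delta$. Lemma \ref{lem:basic} and the inequality $(x+y)^2\le(1+\eps')x^2+(1+1/\eps')y^2$ then give
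\[
R(\hat\theta)-R(\theta^*)\le\frac{(1+\eps')^3\cB_T(\delta)+2\eps'p/T}{(1-\eps')^2\kappa^2}.
\]
It remains to take $\eps'$ small enough.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:design}]
Put
\[
\eta=\frac{\eps\kappa}8,\qquad \tau=\frac{\eta}{192K_\Sigma},\qquad \rho=\frac{\sqrt{p/T}}{\eta\tau},\qquad L=\lfloor\sqrt T\rfloor,
\]
and take $c$ so small that $\rho\le1/K_\Sigma$. Fix an $L$-family. Proposition \ref{aux:thin}, applied with the matrix $I/T$, gives subsets $\cJ_j\subset\cI_j$ that depend only on block $j$. They satisfy
\[
B_j:=\sum_{t\in\cJ_j}Z_tZ_t'\preceq TI,\qquad \E|\cI_j\setminus\cJ_j|\le C\rho L .
\]
Write $\Gamma_{(j)}=\sum_{t\in\cI_j}\Gamma_t\preceq K_\Sigma LI$.

\medskip\noindent\textbf{1. One block.}
Fix $j$ and a deterministic $A\succ0$ with $\tr A^{-2}\le p/(\eta T)^2$. Put $G=A^{-1}$ and $M=G^3/\tr G^3$. Then $\tr(G/\tau)\le p/(\eta\tau T)\le\rho^2$ and $L\|G/\tau\|_F\le\rho$. In particular $K_\Sigma L\|G\|\le\tau$. Let $\cJ\subset\cI_j$ be the set that Proposition \ref{aux:thin} gives for $G/\tau$, and define
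\[
B^\circ=\sum_{t\in\cJ\cap\cJ_j}Z_tZ_t'\preceq B_j,\qquad \Theta=\eta LI-\kappa\Gamma_{(j)},\qquad \Delta=B^\circ+\Theta .
\]
We have $\|\Theta\|\le K_\Sigma L$. Also $\|G^{1/2}B^\circ G^{1/2}\|\le\tau$, so that $B^\circ GB^\circ\preceq\tau B^\circ$.

Let $x=\tr(MB^\circ)$, $\mu_t=\tr(M\Gamma_t)\le K_\Sigma$ and $\mu=\sum_{t\in\cI_j}\mu_t$. Call the block a \emph{success} if $x\ge\kappa\mu-\eta L/2$. Since $\tr(M\Delta G\Delta)=\|M^{1/2}\Delta G^{1/2}\|_F^2$,
\[
\tr(M\Delta G\Delta)\le2\tr(MB^\circ GB^\circ)+2\|\Theta\|^2\|G\|\le2\tau x+2\tau K_\Sigma L .
\]
On a success, therefore,
\[
\tr(M\Delta)-24\tr(M\Delta G\Delta)\ge(1-48\tau)x-\kappa\mu+\eta L-48\tau K_\Sigma L\ge\frac{\eta L}2-96\tau K_\Sigma L=0 .
\]
Moreover $G^{1/2}\Delta G^{1/2}\succeq-\tau I$. Proposition \ref{aux:barrier} with $\gamma=2$ shows that, on a success, $A+\Delta\succ0$ and $\tr(A+\Delta)^{-2}\le\tr A^{-2}$.

We next bound the probability of failure. Let $y_t=\min\{Z_t'MZ_t,\kappa_1^2\mu_t\}$, which lies in $[0,\kappa_1^2K_\Sigma]$. With the spectral decomposition $M=\sum_im_iv_iv_i'$ we have
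\[
y_t\ge\sum_im_i\min\{(v_i'Z_t)^2,\kappa_1^2v_i'\Gamma_tv_i\},
\]
so $\E y_t\ge\kappa\mu_t$ by \eqref{eq:sb}. Hence
\[
\kappa\mu-x\le\Big|\sum_{t\in\cI_j}(y_t-\E y_t)\Big|+\kappa_1^2K_\Sigma\,|\cI_j\setminus(\cJ\cap\cJ_j)| .
\]
By \eqref{eq:var} and Proposition \ref{aux:thin}, the right side has mean at most $C(\sqrt L+\rho L)$. By Markov's inequality the block fails with probability at most $C(L^{-1/2}+\rho)$. For small $c$ and large $T$ this is at most $\eta/(2K_\Sigma)$.

\medskip\noindent\textbf{2. Independent blocks.}
Let the blocks be independent. Start from $A_0=\eta TI$. Given the first $j-1$ blocks, apply Step 1 with $A=A_{j-1}$. Put $A_j=A_{j-1}+\Delta$ on a success and $A_j=A_{j-1}$ on a failure. By induction, $A_j\succ0$ and $\tr A_j^{-2}\le p/(\eta T)^2$ for every $j$.

Let $F$ be the number of failures. Each has conditional probability at most $\eta/(2K_\Sigma)$, and $N\le T/L$. The Azuma--Hoeffding inequality gives
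\[
\PP(K_\Sigma LF>\eta T)\le\exp\big(-\eta^2\sqrt T/(2K_\Sigma^2)\big).
\]
Outside this event,
\[
0\prec A_N\preceq\sum_{j}(\tilde B_j-\kappa\Gamma_{(j)})+(\eta T+\eta LN+K_\Sigma LF)I\preceq T\tilde W,
\]
where $W=T^{-1}\sum_j(B_j-\kappa\Gamma_{(j)})+3\eta I$.

\medskip\noindent\textbf{3. Dependent blocks.}
Apply Proposition \ref{aux:eig} to the matrices $B_j/T$ and to $W_0=3\eta I-\kappa T^{-1}\sum_j\Gamma_{(j)}$, which has norm at most one. For large $T$ it gives $W\succeq-\eta I$ with probability at least $1-T^{-m-1}$. Adding this inequality over the two $L$-families gives $\hat\Gamma\succeq(\kappa-8\eta)I=(1-\eps)\kappa I$ with probability at least $1-T^{-m}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
Write $q=r_m$ and $\eta=\eps/5$. Since $\E S=0$, we may center each $U_t$, at the cost of doubling $K_m$. Steps 1 and 2 use only A.1 and A.2*, which is implied by A.2. Fix $0<b'<b<1$ and an integer $k\ge1$, to be chosen in Step 3.

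\medskip\noindent\textbf{1. Long and short blocks.}
Cut the sample alternately into long blocks of length $L=\lceil T^b\rceil$ and short blocks of length $g=\lceil T^{b'}\rceil$. The first block is long and the last may be incomplete. Write $S=S_1+S_2$ for the contributions of the two kinds. Each kind has at most $N=2T/L$ blocks, of length at most $L$ and at distance at least $g$ from one another. Put $\Omega_i=\operatorname{Var}(\tilde S_i)$.

Apply (F1) to $OU_t$ and $U_u$ and maximize over orthogonal matrices $O$. This gives $\|\operatorname{Cov}(U_t,U_u)\|_*\le Cp(1+|t-u|)^{-a'}$, where $a'=a(1-2/q)>1$. At most $Tg/L$ dates lie in short blocks, and dates in different long blocks are more than $g$ apart. Hence, for some $\omega>0$,
\begin{equation}\label{eq:omega}
\|\Omega-\Omega_1\|_*+\tr\Omega_2\le Cp\,(g/L+g^{1-a'})\le CpT^{-\omega}.
\end{equation}

\noindent\textbf{2. Deviations.}
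Let $\delta_1=\delta/2$, $\delta_2=\delta/8$ and
\[
x_i=(1+\eta)\Big(\sqrt{\tr\Omega_i}+\sqrt{2\|\Omega_i\|\log(1/\delta_i)}\Big)+\eta\sqrt p .
\]
The contribution of one block to $S$ has $L_q$ norm at most $CL\sqrt{p/T}$. So (F5) gives $\PP(\|\tilde S_i\|\ge x_i)\le\delta_i+CNL^qT^{-q/2}$. Proposition \ref{aux:norm} then gives $\PP(\|S_i\|\ge(1+\eta)x_i)\le\delta_i+e_T$, where
\begin{equation}\label{eq:eT}
e_T=CT^{1-q/2+b(q-1)}+2e^{-c_\eta k}+16\cdot3^kN\alpha(g).
\end{equation}
Suppose that $e_T=o(T^{-\nu})$. Then for large $T$, with probability at least $1-3\delta/4$,
\[
\|S\|\le(1+\eta)(x_1+x_2)\le(1+\eta)^2\sqrt{T\cB_T(\delta)}+C\sqrt{pT^{-\omega}\log T}+4\eta\sqrt p .
\]
Here we used \eqref{eq:omega} and $\delta\ge T^{-\nu}$. For large $T$ this implies \eqref{eq:score}.

\medskip\noindent\textbf{3. Parameters.}
Choose $b>0$ with $b(q-1)<q/2-1-\nu$. Put $b'=b/2$ and $k=\lceil(\nu+1)\log(T)/c_\eta\rceil$. The first two terms of \eqref{eq:eT} are $o(T^{-\nu})$. So is the third, because $3^kN$ is polynomial in $T$, while under A.2 $\alpha(g)$ decays faster than every power of $T$.
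\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Repeat the proof of Theorem \ref{thm:1} with $\kappa$ replaced by one, using the two parts of Proposition \ref{prop:poly}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:poly}]
Write $q=r_m$. Both claims remain true when $\nu$ is decreased, so we may prove them separately.

$(i)$ We fix three parameters in turn. First choose $r$ with
\[
\max\{2,q/2\}<r<q,\qquad a(1-2/r)>1 .
\]
Next choose $b\in(0,1/2)$ with $b<q/r-1$ and $1+4b\le a(1-b)$, which is possible because $a>1$. Finally choose an integer $\gamma\ge2/b$ with $2/q+1/\gamma\le2/r$. Put
\[
\eta=\eps/7,\qquad s=\eta T/\gamma,\qquad L=\lceil T^{1-b}\rceil,\qquad d_i=\lceil p^{1-i/\gamma}\rceil\quad(0\le i\le\gamma).
\]
Then $d_0=p$, $d_\gamma=1$ and $d_{i-1}\le2p^{1/\gamma}d_i$. Also $p^{1/\gamma}\le T^{b/2}$.

By A.4* and Minkowski's inequality,
\begin{equation}\label{eq:qf}
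\|Z_t'MZ_t\|_{L_{q/2}}\le K_Z\tr M\qquad\text{for every deterministic }M\succeq0 .
\end{equation}
Let $\bar Z_t=Z_t\one\{\|Z_t\|^2\le hp\}$. The inequalities of H\"older and Markov give $\|\Gamma_t-\E\bar Z_t\bar Z_t'\|\le K_Z(K_Z/h)^{1-2/q}$. We fix the constant $h$ so that this is at most $\eta$. Fix an $L$-family, so that $N\le T^b$, and let
\[
B_j=\sum_{t\in\cI_j}\bar Z_t\bar Z_t',\qquad D_j=B_j-\E B_j,\qquad \Delta_j=D_j+\eta LI\succeq-K_ZLI .
\]
Let $\mathcal G_j$ be the $\sigma$-algebra generated by the first $j$ blocks of the family.

\medskip\noindent\textbf{1. The recursion.}
We follow $\gamma$ matrices $A_1,\dots,A_\gamma$, with initial values $A_i=isI$. We shall maintain
\begin{equation}\label{eq:inv}
A_i\succ0,\qquad \tr A_i^{-\gamma}\le ps^{-\gamma}\qquad(1\le i\le\gamma).
\end{equation}
Round $j=1,\dots,N$ begins with a \emph{lift}. For each $i$, raise the $d_i-1$ smallest eigenvalues of $A_i$ to the value of the $d_i$-th smallest. This adds a positive semidefinite matrix of rank at most $d_i-1$ and preserves \eqref{eq:inv}. After the lift, put
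\[
G_i=A_i^{-1},\qquad M_i=\frac{G_i^{\gamma+1}}{\tr G_i^{\gamma+1}},\qquad G_i^+=(G_i-I/s)_+,\qquad G_i^\sharp=I/s+G_i^+\succeq G_i,
\]
where $(\cdot)_+$ is the positive part. These matrices are $\mathcal G_{j-1}$-measurable. With $K_\gamma$ as in Proposition \ref{aux:barrier}, define a quadratic form on symmetric matrices by
\[
Q_j(D)=\sum_{i=1}^\gamma\left[\Big(\frac{2\tr(M_iD)}{\eta L}\Big)^2+\frac{8K_\gamma}{\eta L}\tr(M_iDG_i^\sharp D)\right].
\]
All its terms are nonnegative. Call round $j$ a \emph{success} if $Q_j(D_j)\le1$. On a success, add $\Delta_j$ to every $A_i$. On a failure, add nothing.

We check that \eqref{eq:inv} is preserved. It gives $\|G_i\|\le p^{1/\gamma}/s$, so $L\|G_i\|\le CT^{-b/2}$. For large $T$ we therefore have $G_i^{1/2}\Delta_jG_i^{1/2}\succeq-I/2$, and on a success
\[
K_\gamma\tr(M_i\Delta_jG_i\Delta_j)\le2K_\gamma\tr(M_iD_jG_i^\sharp D_j)+2K_\gamma\eta^2L^2\|G_i\|\le\frac{\eta L}2\le\tr(M_i\Delta_j).
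\]
Thus Proposition \ref{aux:barrier} applies.

\medskip\noindent\textbf{2. The coefficients of $Q_j$ are small.}
At every stage,
\begin{equation}\label{eq:rep}
A_i=isI+\sum_{k\text{ successful so far}}\Delta_k+P_i,\qquad P_i\succeq0,\qquad \operatorname{rank}P_i\le N(d_i-1),
\end{equation}
where $P_i$ is the sum of the lifts. For $i\ge2$ it follows that
\[
A_i=A_{i-1}+sI+P_i-P_{i-1}\succeq sI-P_{i-1}.
\]
So at most $Nd_{i-1}$ eigenvalues of $A_i$ are below $s$, that is, $\operatorname{rank}G_i^+\le Nd_{i-1}$. The same bound is trivial for $i=1$.

Because of the lift, the largest eigenvalue of $M_i$ has multiplicity at least $d_i$. As $\tr M_i=1$, this gives $\|M_i\|_F^2\le\|M_i\|\le1/d_i$. Hence
\[
\|M_i\|_F\|G_i^+\|_F\le\sqrt{Nd_{i-1}/d_i}\;p^{1/\gamma}/s\le CT^{2b-1}.
\]
Let $\phi(D)=(D\otimes D,D^2)$, viewed as a Euclidean vector, so that $\|\phi(D)\|\le\sqrt2\|D\|_F^2$. The expressions $(\tr M_iD)^2$, $\tr(M_iDG_i^+D)$ and $\tr(M_iD^2)/s$ are linear in $\phi(D)$. Their coefficient vectors have norms $\|M_i\|_F^2$, $\|M_i\|_F\|G_i^+\|_F$ and $\|M_i\|_F/s$. Therefore
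\begin{equation}\label{eq:lin}
Q_j(D)=\langle w_j,\phi(D)\rangle,\qquad w_j\text{ is $\mathcal G_{j-1}$-measurable},\qquad \|w_j\|\le CT^{2b-1}/L .
\end{equation}

\noindent\textbf{3. The mean of a fixed form.}
Let $Q$ be any possible value of $Q_j$, now regarded as deterministic. Let $(M,G^\sharp)$ be one of its $\gamma$ pairs of matrices. Put $y_t=\bar Z_t'M\bar Z_t$ and $z_t=\bar Z_t'G^\sharp\bar Z_t$.

We have $y_t\le hp$, and $\|y_t\|_{L_{q/2}}\le K_Z$ by \eqref{eq:qf}. Thus $\E y_t^r\le Cp^{r-q/2}$, and \eqref{eq:var} gives
\[
\E(\tr MD_j)^2\le CLT^{2-q/r}.
\]
Next, Jensen's inequality gives $z_t^\gamma\le\|\bar Z_t\|^{2(\gamma-1)}\bar Z_t'(G^\sharp)^\gamma\bar Z_t$. By \eqref{eq:inv}, $\tr(G^\sharp)^\gamma\le2ps^{-\gamma}$. Hence $\E z_t^\gamma\le2K_Z(hp)^{\gamma-1}ps^{-\gamma}$, that is, $\|z_t\|_{L_\gamma}\le Cp/T$.

The matrix $\xi_t=M^{1/2}\bar Z_t\bar Z_t'(G^\sharp)^{1/2}$ satisfies $\|\xi_t\|_F^2=y_tz_t$. Since $2/q+1/\gamma\le2/r$, H\"older's inequality gives $\|\xi_t\|_{L_r}^2\le\|y_t\|_{L_{q/2}}\|z_t\|_{L_\gamma}\le Cp/T$. By \eqref{eq:var},
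\[
\E\tr(MD_jG^\sharp D_j)=\E\Big\|\sum_{t\in\cI_j}(\xi_t-\E\xi_t)\Big\|_F^2\le CLp/T .
\]
Altogether, for small $c$ and large $T$,
\begin{equation}\label{eq:frozen}
\E Q(D_j)\le C\big(T^{b+1-q/r}+p/T\big)\le\pi_0:=\eta/(2K_Z).
\end{equation}

\noindent\textbf{4. Separating a block from the past.}
Let $\chi_j=\one\{\|D_j\|_F^2\le LT^{2+b}\}$. By \eqref{eq:var}, $\E\|D_j\|_F^2\le CLp^2$, so $\PP(\chi_j=0)\le CT^{-b}$. Since $Q_j\ge0$, inequality \eqref{eq:frozen} shows that $\langle w_j,\E[\chi_j\phi(D_j)]\rangle\le\pi_0$ at every outcome.

Let $\mathcal E\in\mathcal G_{j-1}$. Apply (F1), with exponent $\infty$, to $\one_{\mathcal E}w_j$ and $\chi_j\phi(D_j)$. By \eqref{eq:lin},
\[
\E[\one_{\mathcal E}\chi_jQ_j(D_j)]\le\pi_0\PP(\mathcal E)+C\alpha(L)T^{1+3b}\le\pi_0\PP(\mathcal E)+CT^{-b},
\]
where the last step uses $a(1-b)\ge1+4b$. Consequently
\[
\PP(\mathcal E\cap\{\text{round $j$ fails}\})\le\pi_0\PP(\mathcal E)+CT^{-b}.
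\]
Let $\pi_j$ be the conditional probability, given $\mathcal G_{j-1}$, that round $j$ fails. The choice $\mathcal E=\{\pi_j>\pi_0\}$ gives $\E(\pi_j-\pi_0)_+\le CT^{-b}$.

\medskip\noindent\textbf{5. Conclusion.}
Let $F$ be the number of failures. Then $F-\sum_j\pi_j$ is a sum of $N$ martingale differences bounded by one. Hence $\E(F-N\pi_0)_+\le\sqrt N+CNT^{-b}\le CT^{b/2}$. Since $N\le T/L$ and $T/L\ge T^b/2$, Markov's inequality gives
\[
\PP(K_ZLF>\eta T)=\PP(F>2\pi_0T/L)\le CT^{-b/2}.
\]
The last matrix is never lifted, because $d_\gamma=1$. So \eqref{eq:inv} and \eqref{eq:rep} give $\eta TI+\sum_{j\text{ successful}}\Delta_j\succ0$. Recall that $B_j\succeq0$ and $\E B_j\preceq K_ZLI$. When $K_ZLF\le\eta T$ we obtain
\[
\sum_{j=1}^NB_j\succeq\sum_{j=1}^N\E B_j-(\eta T+\eta LN+K_ZLF)I\succeq\sum_{j=1}^N\E B_j-3\eta TI .
\]
Add this over the two $L$-families and allow for the truncation error $\eta$. We get $\hat\Gamma\succeq(1-7\eta)I$ with probability at least $1-CT^{-b/2}$. This proves $(i)$ with $\nu=b/3$.

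\medskip
$(ii)$ We use Steps 1 and 2 of the proof of Proposition \ref{prop:score}, with the notation of that proof. The condition $a>q/(q-2)$ is equivalent to $1/(a+1)<(q-2)/(2q-2)$. Choose $b'<b$ strictly between these two numbers. The first term of \eqref{eq:eT} is then a negative power of $T$. Also $N\alpha(g)\le CT^{-\zeta}$, where $\zeta=ab'+b-1>0$. With $k=\lceil\zeta\log T/(2\log3)\rceil$, the other two terms are bounded by negative powers of $T$ as well. Hence $e_T=o(T^{-\nu})$ for some $\nu>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
In both examples $Y_t$ is symmetric. Thus $\theta^*=0$, $U_t=Y_t$, and the excess risk is the squared sample mean $\bar Y^2$.

$(i)$ Take $n=\lceil L^a\rceil$ blocks of length $L$, so that $T=nL$. Let $Y_t$ be constant within blocks and independent across blocks. Let it equal $\pm n^{1/r_m}$ with probability $1/(2n)$ each, and zero otherwise.

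For $l\ge L$ we have $\alpha(l)=0$. For $l<L$, a past event and a future event are conditionally independent given the value of the block they share, if any. Their conditional probabilities are constant outside an event of probability $1/n$, so each has variance at most $1/n$. Hence $\alpha(l)\le1/n\le l^{-a}$.

Exactly one block is nonzero with probability $(1-1/n)^{n-1}\ge1/e$. On this event $T\bar Y^2=Ln^{2/r_m-1}\asymp L^{1-a(1-2/r_m)}$, which grows as a positive power of $T$.

$(ii)$ Choose $1/2<b<(1+\nu)/r_m$. Let the $Y_t$ be i.i.d., equal to $\pm T^b$ with probability $T^{-br_m}/2$ each, and zero otherwise. Exactly one is nonzero with probability $(1+o(1))T^{1-br_m}$, which exceeds $T^{-\nu}$ for large $T$. On this event $T\bar Y^2=T^{2b-1}$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

We use five published facts. None of their constants depends on the dimension.

\medskip\noindent\textbf{(F1)} (Dehling and Philipp, 1982.) Let $\xi$ and $\zeta$ take values in the same Euclidean space. Suppose they are determined by the observations up to date $t$ and from date $t+l$ on, respectively. For $r\in(2,\infty]$,
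\[
|\E\langle\xi,\zeta\rangle-\langle\E\xi,\E\zeta\rangle|\le15\,\alpha(l)^{1-2/r}\|\xi\|_{L_r}\|\zeta\|_{L_r}.
\]
For $l=0$ this follows from the Cauchy--Schwarz inequality. Consequently, if each $\xi_t$ is a function of observation $t$, then for every set of dates $\cI$,
\begin{equation}\label{eq:var}
\Big\|\sum_{t\in\cI}(\xi_t-\E\xi_t)\Big\|_{L_2}^2\le30\,|\cI|\,\max_t\|\xi_t\|_{L_r}^2\sum_{l\ge0}\alpha(l)^{1-2/r}.
\end{equation}

\noindent\textbf{(F2)} (Volkonskii and Rozanov, 1959.) Let $\xi_1,\dots,\xi_n$ be complex variables of modulus at most one, determined by successive blocks at distance at least $l$ from one another. Then $|\E\prod_j\xi_j-\prod_j\E\xi_j|\le16n\alpha(l)$.

\medskip\noindent\textbf{(F3)} (Lieb and Thirring, 1976.) For $G,V\succeq0$ and an integer $\gamma\ge1$, $\tr(G^{1/2}VG^{1/2})^\gamma\le\tr(G^\gamma V^\gamma)$.

\medskip\noindent\textbf{(F4)} (Tropp, 2012, Lemmas 3.4 and 5.8.) For independent random matrices with $0\preceq B_j\preceq I$, $\E\tr\exp(\sum_jB_j)\le\tr\exp((e-1)\sum_j\E B_j)$.

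\medskip\noindent\textbf{(F5)} (Einmahl and Li, 2008, Euclidean case.) Let $\xi_j$ be independent centered vectors and $V=\operatorname{Var}(\sum_j\xi_j)$. For $q>2$, $\eta\in(0,1]$ and $u>0$,
\[
\PP\Big(\Big\|\sum_j\xi_j\Big\|\ge(1+\eta)\sqrt{\tr V}+u\Big)\le\exp\Big(-\frac{u^2}{2(1+\eta)^2\|V\|}\Big)+\frac{C_{\eta,q}}{u^q}\sum_j\E\|\xi_j\|^q .
\]

\begin{aux}\label{aux:barrier}
Let $\gamma\ge1$ be an integer and $K_\gamma=(\gamma+1)2^{\gamma+1}$. Let $A\succ0$, $G=A^{-1}$ and $M=G^{\gamma+1}/\tr G^{\gamma+1}$. Suppose that a symmetric matrix $\Delta$ satisfies
\[
G^{1/2}\Delta G^{1/2}\succeq-I/2,\qquad \tr(M\Delta)\ge K_\gamma\tr(M\Delta G\Delta).
\]
Then $A+\Delta\succ0$ and $\tr(A+\Delta)^{-\gamma}\le\tr A^{-\gamma}$.
\end{aux}

\begin{proof}
Put $H=G^{1/2}\Delta G^{1/2}$. Then $A+\Delta=A^{1/2}(I+H)A^{1/2}\succ0$. Taylor's formula gives $(1+x)^{-\gamma}\le1-\gamma x+\gamma K_\gamma x^2$ for $x\ge-1/2$. By (F3),
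\[
\tr(A+\Delta)^{-\gamma}\le\tr\big(G^\gamma(I+H)^{-\gamma}\big)\le\tr G^\gamma-\gamma\big[\tr(G^{\gamma+1}\Delta)-K_\gamma\tr(G^{\gamma+1}\Delta G\Delta)\big].
\]
The bracket is nonnegative by assumption.
\end{proof}

The next result discards observations that have large inner products with the others. Tikhomirov (2018) uses a related device for independent samples.

\begin{aux}\label{aux:thin}
Suppose A.2 and A.3 hold. Let $\cI$ be a block of at most $L$ dates. Let $G\succeq0$ be deterministic, with $\tr G\le\rho^2$ and $L\|G\|_F\le\rho$ for some $\rho>0$. There is a subset $\cJ\subset\cI$, depending measurably on $G$ and $(Z_t)_{t\in\cI}$, such that
\[
\Big\|G^{1/2}\sum_{t\in\cJ}Z_tZ_t'\,G^{1/2}\Big\|\le1,\qquad \E|\cI\setminus\cJ|\le C\rho L .
\]
\end{aux}

\begin{proof}
Put $w_t=G^{1/2}Z_t\one\{Z_t'GZ_t\le\rho\}$ and
\[
\cJ=\Big\{t\in\cI:\ Z_t'GZ_t\le\rho,\ \ \sum_{u\in\cI}|w_t'w_u|\le1\Big\}.
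\]
The Gram matrix $(w_t'w_u)_{t,u\in\cJ}$ is symmetric with absolute row sums at most one, so its norm is at most one. It has the same nonzero eigenvalues as $\sum_{t\in\cJ}w_tw_t'$. This proves the first claim.

We have $\E w_tw_t'\preceq K_\Sigma G$ and $\|w_tw_t'\|_F\le\rho$. Applying (F1) to $w_tw_t'$ and $w_uw_u'$ gives
\[
\E(w_t'w_u)^2\le K_\Sigma^2\|G\|_F^2+15\rho^2\alpha(|t-u|).
\]
By Markov's inequality,
\[
\PP(t\notin\cJ)\le\frac{K_\Sigma\tr G}{\rho}+K_\Sigma L\|G\|_F+8\rho\sum_{l\ge0}\alpha(l)^{1/2}\le C\rho .\qedhere
\]
\end{proof}

Chebyshev polynomials are a standard means of locating the edge of a spectrum (see Feldheim and Sodin, 2010). Here they take the place of a coupling.

\begin{aux}\label{aux:eig}
Suppose A.2 holds and $N,p\le T$. Let $B_1,\dots,B_N$ be $p\times p$ matrices determined by successive blocks at distance at least $\lfloor\sqrt T\rfloor$ from one another, with $0\preceq B_j\preceq I$ and $\sum_j\E B_j\preceq I$. Let $W=W_0+\sum_jB_j$, where $W_0$ is deterministic and symmetric with $\|W_0\|\le1$. Fix $c_0,m>0$ and $\eta\in(0,1)$. For all large $T$,
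\[
\PP(\lambda_{\min}(\tilde W)<0)\le e^{-c_0\sqrt T}\quad\text{implies}\quad\PP(\lambda_{\min}(W)<-\eta)\le T^{-m}.
\]
\end{aux}

\begin{proof}
Let $k=\lceil2(m+2)^2(\log T)^2/\eta\rceil$, and let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. Put $\psi(x)=\mathsf T_k(1-x/(4k))^2\ge0$.

On $[0,8k]$ we have $\psi\le1$. For $x>8k$, the bound $|\mathsf T_k(z)|\le(2|z|)^k$, valid for $|z|\ge1$, gives $\psi(x)\le(x/(2k))^{2k}\le e^x$. Thus $\psi(x)\le e^x$ for all $x\ge0$. For $y\in[0,1]$ we have $\psi(-y)=\cosh^2\big(2k\operatorname{arsinh}\sqrt{y/(8k)}\big)$. Since $z/2\le\operatorname{arsinh}z\le z$ on $[0,1]$,
\begin{equation}\label{eq:cheb}
\tfrac14e^{\sqrt{ky/2}}\le\psi(-y)\le e^{\sqrt{2ky}}.
\end{equation}
The eigenvalues of $W$ and $\tilde W$ are at least $-1$. By (F4), $\E\tr e^{\tilde W}\le pe^e\le16p$. Hence, for large $T$,
\[
\E\tr\psi(\tilde W)\le16p+pe^{\sqrt{2k}-c_0\sqrt T}\le17p .
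\]

Write $I-W/(4k)=\sum_jV_j$, where $V_j$ depends only on block $j$ and the deterministic part is included in $V_1$. Then $\|V_j\|\le2$. For $1\le n\le2k$, the trace of $(\sum_jV_j)^n$ is a sum of $(Np)^n$ products of $n$ matrix entries. Group the factors of each product by block. By (F2), its mean changes by at most $16n2^n\alpha(\lfloor\sqrt T\rfloor)$ when the blocks are made independent.

The three-term recursion shows that the absolute coefficients of $\mathsf T_k$ sum to at most $3^k$. Therefore, for large $T$,
\[
|\E\tr\psi(W)-\E\tr\psi(\tilde W)|\le32k\,9^k(2Np)^{2k}\alpha(\lfloor\sqrt T\rfloor)\le T^{5k}\alpha(\lfloor\sqrt T\rfloor)\le1 .
\]
The last step holds because $k\log T=O(\log^3T)$ and $r_\alpha>3$.

If $\lambda_{\min}(W)<-\eta$, then $\tr\psi(W)\ge T^{m+2}/4$ by \eqref{eq:cheb}. By Markov's inequality this has probability at most $72pT^{-m-2}$, which is at most $T^{-m}$ for $T\ge72$.
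\end{proof}

\begin{aux}\label{aux:norm}
Let $V$ be a sum of at most $N$ random vectors determined by successive blocks at distance at least $g$ from one another. For every $\eta>0$ there is $c_\eta>0$, depending only on $\eta$, such that for all $x>0$ and all integers $k\ge1$,
\[
\PP(\|V\|\ge(1+\eta)x)\le\PP(\|\tilde V\|\ge x)+2e^{-c_\eta k}+16\cdot3^kN\alpha(g).
\]
\end{aux}

\begin{proof}
Put $y=\exp(-\|V\|^2/x^2)$. If $\zeta$ is an independent standard Gaussian vector, then $y^n=\E_\zeta\exp(\mathrm i\sqrt{2n}\,\zeta'V/x)$. Applying (F2) for each fixed $\zeta$ gives $|\E y^n-\E\tilde y^n|\le16N\alpha(g)$ for every integer $n\ge0$.

Let $u_0=e^{-1}$ and $u_1=e^{-(1+\eta)^2}$. Consider the Bernstein polynomial
\[
\psi(u)=\sum_{0\le j\le k(u_0+u_1)/2}\binom kju^j(1-u)^{k-j}.
\]
Its absolute coefficients sum to at most $3^k$, so $\E\psi(y)\le\E\psi(\tilde y)+16\cdot3^kN\alpha(g)$. With $c_\eta=(u_0-u_1)^2/2$, Hoeffding's inequality for the binomial law gives
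\[
\one\{u\le u_1\}-e^{-c_\eta k}\le\psi(u)\le\one\{u\le u_0\}+e^{-c_\eta k}\qquad(0\le u\le1).
\]
Use the lower bound at $y$ and the upper bound at $\tilde y$.
\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Allen-Zhu, Z., Liao, Z. and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{Proceedings of STOC}.
\item Banna, M., Merlev\`ede, F. and Youssef, P. (2016). Bernstein-type inequality for a class of dependent random matrices. \emph{Random Matrices: Theory and Applications} 5.
\item Batson, J., Spielman, D. and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM Journal on Computing} 41.
\item Brownlees, C. and Gu\dh mundsson, G. S. (2025). Performance of empirical risk minimization for linear regression with dependent data. \emph{Econometric Theory} 41. arXiv:2104.12127.
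\item Brownlees, C., Gu\dh mundsson, G. S. and Wang, Y. (2026). Performance of empirical risk minimization for principal component regression. arXiv:2409.03606.
\item Chen, X. and Christensen, T. (2015). Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{Journal of Econometrics} 188.
\item Dedecker, J., Kroll, M., Merlev\`ede, F. and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item Dehling, H. (1983). A note on a theorem of Berkes and Philipp. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 62.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. \emph{Annals of Probability} 10.
\item Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. \emph{Annales de l'IHP, Probabilit\'es et Statistiques} 30.
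\item Einmahl, U. and Li, D. (2008). Characterization of LIL behavior in Banach space. \emph{Transactions of the AMS} 360.
\item Feldheim, O. and Sodin, S. (2010). A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geometric and Functional Analysis} 20.
\item Han, F. and Wu, W. B. (2019). Probability inequalities for high dimensional time series under a triangular array framework. arXiv:1907.06577.
\item Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}.
\item Lecu\'e, G. and Mendelson, S. (2016). Performance of empirical risk minimization in linear aggregation. \emph{Bernoulli} 22.
\item Lee, Y. T. and Sun, H. (2015). Constructing linear-sized spectral sparsification in almost-linear time. \emph{Proceedings of FOCS}.
\item Lieb, E. and Thirring, W. (1976). Inequalities for the moments of the eigenvalues of the Schr\"odinger Hamiltonian and their relation to Sobolev inequalities. In \emph{Studies in Mathematical Physics}. Princeton University Press.
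\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics} 50.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields} 166.
\item Roy, A., Balasubramanian, K. and Erdogdu, M. (2021). On empirical risk minimization with dependent and heavy-tailed data. arXiv:2109.02224.
\item Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\eps$ moments. \emph{Annals of Probability} 41.
\item Tikhomirov, K. (2018). Sample covariance matrices of heavy-tailed distributions. \emph{International Mathematics Research Notices}.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\item Tsybakov, A. (2003). Optimal rates of aggregation. \emph{Proceedings of COLT}.
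\item Volkonskii, V. and Rozanov, Yu. (1959). Some limit theorems for random functions I. \emph{Theory of Probability and Its Applications} 4.
\item White, H. (2001). \emph{Asymptotic Theory for Econometricians}, revised edition. Academic Press.
\item Yaskov, P. (2014). Lower bounds on the smallest eigenvalue of a sample covariance matrix. \emph{Electronic Communications in Probability} 19.
\item Ziemann, I., Tu, S., Pappas, G. and Matni, N. (2023). The noise level in linear regression with dependent data. arXiv:2305.11165.
\item Ziemann, I., Tu, S., Pappas, G. and Matni, N. (2024). Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928.
\end{list}
\end{small}

\end{document}
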